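# AN ARCSINE LAW FOR SUBSAMPLING BY RICCI CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A subsample of a large graph can be used to count communities only if it meets all of them. The sampler ORG-sub of Wu et al. (2023) always moves to the adjacent edge whose Ollivier Ricci curvature differs most from that of the current edge. Such a step is designed to leave a community. We ask which community it enters, and answer the question for dense stochastic block models. For almost every model, the sampler draws half of its nodes from each of just two communities until the sample has linear size. For one majority and $m$ equal minorities, curvature fluctuations make the choice, and we prove that they produce a record process. The shares of the minorities then converge to a Dirichlet$(1/m,\dots,1/m)$ vector, which is the arcsine law when $m=2$. The limiting time to meet every community has infinite mean and typical size $m^{(1+o(1))m}$, whereas a random walk needs $O(m\log m)$ steps. Finally, on $n$ nodes the sampler undergoes a sharp transition after $\exp(\lambda_*(\log n)^{1/3})$ steps, with $\lambda_*$ explicit.

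## 1 INTRODUCTION

Many procedures for network data are too slow to run on a whole graph and are applied to a subgraph instead. Their conclusions then depend on how the subgraph was chosen. The number of communities is especially sensitive, since a community that was never sampled cannot be counted.

**Subsampling by the curvature gradient.** Ollivier Ricci (OR) curvature (Ollivier, 2009; Lin et al., 2011) tends to be high inside communities and low between them (Ni et al., 2019). Wu et al. (2023) built ORG-sub on this contrast, with the aim of retaining minority communities. Their analysis concerns whether the steepest step crosses a community boundary, and their coverage guarantee is stated for a sampling proportion tending to one. With three or more communities, one also needs to know *which* boundary is crossed. To our knowledge this has not been studied.

**Curvature of random graphs.** Lin et al. (2011) and Bhattacharya & Mukherjee (2015) found the limiting curvature of Erdős–Rényi graphs. Kotharkar (2026) proved uniform concentration in the balanced two-block model, with error $O(\sqrt{\log n/n})$ in the dense case. Among edges with the same limit, ORG-sub selects fluctuations of exactly that order, so these estimates cannot decide its course. Extreme degrees and codegrees are understood for maxima specified in advance (Bollobás, 1980; Rodionov & Zhukovskii, 2018; Isaev et al., 2021). Here each maximizer determines the next maximization. We handle this with a conditioning lemma (Lemma A.1) that couples a growing number of adaptive steps to Poisson processes.

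**What the sampler collects.** In a generic model, ORG-sub settles on two communities (Theorem 4.1). With a large majority, it uses up the smaller minorities before turning to a larger one (Theorem 4.2). One might expect it at least to share its budget evenly among identical minorities. Our main result shows that it does not: in round $k$ it redraws its minority only with probability $1/k$ (Theorem 4.3). We also locate the time scale on which the number of changes of minority stops being logarithmic (Theorem 4.4).

The limiting chain is classical. It comes from the theory of records (Rényi, 1962; Arratia et al., 2003), and its occupation law is known (Dietz & Sethuraman, 2007; Engländer & Volkov, 2018). The drift mechanism behind Theorem 4.4 was found for records with a prescribed handicap by Park et al. (2015) and Park & Krug (2016). Our contribution is to prove that the curvature of a random graph generates these processes, and to compute the handicap.

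## 2 PRELIMINARIES

### 2.1 NOTATIONS AND DEFINITIONS

Let $G$ be a graph on $n$ nodes with adjacency matrix $A$ and rows $A_x$. We write $d_x$ for degrees and $d_{xy}$ for numbers of common neighbors. The set $\Delta(e)$ consists of the edges sharing exactly one endpoint with $e$. "With high probability" (whp) refers to $n\to\infty$. The constants $c,C>0$ depend only on the model and may change between lines.

A stochastic block model (SBM) has $M$ communities $B_a$ of sizes $r_an$. Nodes of $B_a$ and $B_b$ are joined independently with probability $P_{ab}\in(0,1)$. All parameters are fixed. An edge between $B_a$ and $B_b$ has *type* $ab$.

The *majority model* has communities $B_0,\dots,B_m$ with $m\ge2$ and $r_0>r_1\ge\dots\ge r_m$. Its edge probabilities are $p$ within communities and $q<p$ between them. In this model we always condition the starting edge to lie inside $B_0$. We speak of *equal minorities* if $r_1=\dots=r_m=r$.

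### 2.2 OLLIVIER RICCI CURVATURE AND THE SAMPLER

Let $m_x$ put mass $1/2$ on $x$ and spread the rest evenly over its neighbors. The curvature of an edge is $\kappa(x,y)=1-W(m_x,m_y)$, where $W$ is the Wasserstein distance for the graph metric.

---
**Algorithm 1** (ORG-sub, after Wu et al., 2023)

**Start:** Sample a random node and a random neighbor. Let $e$ be the edge joining them.

**While** fewer than $\tilde n$ nodes are sampled:
- Among the edges $e'\in\Delta(e)$ with an unsampled endpoint, choose one maximizing the gradient $|\kappa(e')-\kappa(e)|$.
- Sample that endpoint and set $e=e'$.

---

The original pseudocode does not require an unsampled endpoint, but some such rule is needed. If returns are allowed, the gradient never decreases. With ties broken by a fixed order, the walk then ends up oscillating between two edges. All our results concern Algorithm 1, with arbitrary tie-breaking.

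## 3 CURVATURE FLUCTUATIONS AND COMMUNITY STRUCTURE

### 3.1 ASYMPTOTIC RESULTS FOR OR CURVATURE IN SBM

The codegree ratio that appears in the upper bound of Jost & Liu (2014) approximates the curvature far more closely than the size of its fluctuations. All proofs are in Appendix A.

**Lemma 3.1.** *In any SBM, whp every edge satisfies*
$$2\kappa(x,y)=\frac{d_{xy}}{\max(d_x,d_y)}+O\Big(\frac{\log n}{n}\Big).$$

Put $\rho_a=\sum_ir_iP_{ai}$. Uniformly over edges of type $ab$, the quantity $2\kappa$ therefore tends to
$$K_{ab}=\frac{\sum_ir_iP_{ai}P_{bi}}{\max(\rho_a,\rho_b)}.$$
In the majority model,
$$K_{aa}=q+p(p-q)\frac{r_a}{\rho_a},\qquad K_{ab}=q+q(p-q)\frac{r_b}{\rho_a}\quad(a<b).\tag{1}$$
Thus $K_{00}$ is strictly the largest value. With equal minorities, the common value $K_{0b}$ is strictly the smallest.

### 3.2 FLUCTUATIONS FOR EQUAL MINORITIES

Write $\rho=\rho_0$ and $K=K_{00}$, and set
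$$\nu_0=r_0p(1-p),\quad \nu_1=rq(1-q),\quad \nu=\nu_0+m\nu_1,\quad \beta=\frac{p\nu_0+mq\nu_1}{\nu}.$$
Both $\beta$ and $K$ are weighted means of $p$ and $q$. Since $1-p<1-q$, we have $q<\beta<K$. Let $\psi(y)=(K-\beta)y$ for $y\ge0$ and $\psi(y)=\beta|y|$ for $y<0$.

Let $\xi=A-\mathbb EA$ and $\langle v,f\rangle=n^{-1/2}\sum_u\xi_{vu}f_u$. For $x,w\in B_0$, $z\notin B_0$ and $1\le b\le m$, define
$$D(x)=\langle x,\mathbf 1\rangle,\qquad g_b(x)=(p-q)\big\langle x,\tfrac{qr}{\rho}\mathbf 1-\mathbf 1_{B_b}\big\rangle,$$
$$S(x,w)=\langle w,A_x-\beta\mathbf 1\rangle,\qquad H(x,w)=S(x,w)-\psi\big(D(w)-D(x)\big),$$
$$H(x,z)=S(x,z)=-\langle z,A_x\rangle .$$

**Lemma 3.2.** *Whp, for all edges $xw$ and $xz$ with $x,w\in B_0$ and $z\in B_b$, $b\ge1$,*
$$2\rho\sqrt n\,\kappa(x,w)=k(x)+H(x,w)+O(n^{-1/3}),$$
$$2\rho\sqrt n\,\kappa(x,z)=k_0-g_b(x)-H(x,z)+O(n^{-1/3}).$$
*Here $k(x)$ does not depend on $w$, and $k_0$ does not depend on $x$, $z$ or $b$.*

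The term $g_b(x)$ lowers the curvature of all edges from $x$ to $B_b$ at once. Each majority node therefore has a preferred minority.

Given a typical row $A_x$, the following covariances hold up to $O(n^{-1/2}\log n)$. The statistics $D(w)$ and $S(x,w)$ are uncorrelated, with variances $\nu$ and $s^2=\nu\beta(1-\beta)$. The variance of $S(x,z)$ is
$$\sigma^2=r_0pq(1-q)+rqp(1-p)+(m-1)rq^2(1-q).$$
Linear regression gives
$$g_b(w)=c_1D(w)+c_2S(x,w)+I_b,\qquad c_2=(p-q)(\beta-q)\nu_1/s^2>0,\tag{2}$$
where $c_1$ does not depend on $b$. The residuals are uncorrelated with $D(w)$ and $S(x,w)$, and their covariance is
$$\Sigma_{bb'}=(p-q)^2\nu_1(\mathbf 1_{b=b'}-\gamma),\qquad \gamma=\frac{\nu_1}{\nu}\Big(1+\frac{(\beta-q)^2}{\beta(1-\beta)}\Big).$$
The matrix $\Sigma$ is nonsingular, because $A_x$ takes both values on a positive fraction of each community. We write $\tau^2=\Sigma_{11}$.

## 4 THE COMMUNITIES SAMPLED BY ORG-SUB

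### 4.1 UNEQUAL COMMUNITIES

Call an SBM *generic* if, for each type $e$, the numbers $|K_f-K_e|$ are distinct as $f$ ranges over all types.

**Theorem 4.1** (Two communities). *Fix $M\ge2$ and the proportions $r_a$. Almost every symmetric matrix $P$ is generic. In a generic model there is $c>0$ such that the following holds whp. For every starting edge there are two communities, each of which contains $\tilde n/2+O(1)$ of the first $\tilde n$ sampled nodes, for all $\tilde n\le cn$.*

For a large majority we can follow the sampler much further.

**Theorem 4.2** (Smaller minorities first). *In the majority model, suppose that $r_0\ge2/3$, $r_0p>1-r_0$, and $r_j>r_{j+1}$ for some $1\le j<m$. Fix $\varepsilon>0$. If*
$$\tilde n\le(2-\varepsilon)(r_{j+1}+\dots+r_m)\,n,$$
*then whp the sample contains only $O(\log n)$ nodes of $B_1\cup\dots\cup B_j$.*

### 4.2 EQUAL MINORITIES

By (1), whp the first $cn$ sampled nodes have the form
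$$x_0,\ y_0,\ z_0,\ w_1,\ z_1,\ w_2,\ z_2,\ \dots$$
Here $x_0y_0$ is the starting edge, $w_k\in B_0$, and $z_k\in B_{b_k}$ for some label $b_k\in\{1,\dots,m\}$.

In *round* $k$, the sampler stands on an edge inside $B_0$ and takes the least curved available edge at either endpoint, reaching $z_k$. We call the endpoint it uses the *hub*. It then takes the most curved available edge at the hub, reaching $w_{k+1}$. We call this node the *challenger*, because it competes with the hub in the next round.

Define the *record chain* $(b^*_k)$ as follows. The label $b_0^*$ is uniform. At each time $k\ge1$, the label is redrawn uniformly with probability $1/k$ and is otherwise kept.

**Theorem 4.3** (Record law). *Consider the majority model with equal minorities.*

1. *For fixed $t$, the vector $(b_0,\dots,b_t)$ converges in distribution to $(b_0^*,\dots,b_t^*)$.*
2. *If $t\to\infty$ and $\log t=o((\log n)^{1/3})$, then*
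$$\Big(\tfrac1t\,\#\{1\le k\le t:b_k=b\}\Big)_{b=1}^m\ \Longrightarrow\ \mathrm{Dirichlet}\big(\tfrac1m,\dots,\tfrac1m\big).$$

Neither limit depends on $p$, $q$ or $r_0$. For $m=2$, the share of one minority has density $1/(\pi\sqrt{y(1-y)})$, which is smallest at an even split.

**Corollary 4.3.1** (Time to meet every community). *Let $T$ be the first round by which all minorities have been sampled. Then $T\Rightarrow T_m$, where*
$$\mathbb P(T_m>k)=\sum_{j=1}^{m-1}(-1)^{j+1}\binom mj\Big(1-\frac jm\Big)\prod_{i=1}^k\Big(1-\frac{j}{mi}\Big)\ \sim\ \frac{(m-1)\,k^{-1/m}}{\Gamma(1-1/m)}$$
*as $k\to\infty$. As $m\to\infty$, the variable $m^{-1}\log T_m-\log m$ converges to the standard Gumbel law.*

By comparison, a simple random walk enters any given minority with probability at least $rq/p-o(1)$ at every step. For fixed $r_0,p,q$, it meets all of them in $O(m\log m)$ steps on average.

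### 4.3 THE END OF THE RECORD REGIME

A hub gradually uses up its least curved edges, which eventually lets weaker challengers displace it. Let $R_t=\#\{1\le k\le t:b_k\ne b_{k-1}\}$ count the changes of minority.

**Theorem 4.4** (Sharp transition). *With equal minorities, put $\lambda_*=(\tau/\sigma)^{2/3}$ and $t=\lceil\exp(\lambda(\log n)^{1/3})\rceil$ for fixed $\lambda>0$. Then, in probability,*
$$\frac{R_t}{\log t}\longrightarrow\begin{cases}\displaystyle\Big(1-\frac1m\Big)\frac1\lambda\int_0^\lambda\frac{dy}{1-(y/\lambda_*)^{3/2}},&\lambda<\lambda_*,\\[3mm] \infty,&\lambda\ge\lambda_*.\end{cases}$$

For the record chain, the corresponding limit is $1-1/m$. Hence that chain fails to describe the trajectory for every $\lambda>0$, and $(\log n)^{1/3}$ is the true scale of the crossover.

## 5 CONSEQUENCES FOR THE BENCHMARK MODELS

We evaluate the theorems on two synthetic models of Wu et al. (2023). The numbers below are limits as $n\to\infty$. We report no simulations.

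**Unequal minorities.** Their main SBM has proportions $(3/4,1/10,1/12,1/15)$ and $p=0.8$, so Theorem 4.2 applies. At any sampling proportion below $0.3$, the second largest community contributes $O(\log n)$ nodes. Below $2/15$, the same holds for the third largest. Their experiments use proportions from $0.10$ to $0.16$.

**Equal minorities.** The model in their Figure 3 has $m=3$. By Corollary 4.3.1, a community is still missing with limiting probability about $0.30$ after 100 rounds, and about $0.14$ after 1000 rounds.

**Graph size.** These limits are compatible with the good results they report on fewer than 1000 nodes. At that size, the differences between the values $K_{0b}$ are smaller than the curvature fluctuations. The record law also sets in slowly. Its small parameter is $\sigma/(\tau\sqrt{2\log n})$, and $\sigma/\tau\approx5$ in the model of their Figure 3.

## 6 CONCLUSION

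The steepest curvature gradient finds community boundaries, but in large dense block models it keeps returning to the same ones. Unequal minorities are ranked by their limiting curvature. Equal minorities are chosen by a record process, which gives random shares and a heavy-tailed cover time. We have not determined the growth of $R_t$ beyond $\lambda_*$, the record law for starts outside the majority, or the behavior on sparse graphs.

# Appendix

## A PROOF DETAILS

Hoeffding's inequality and union bounds give the following properties whp.

- **(R)** In every community, the number of neighbors of each node, and of common neighbors of each pair, is within $\sqrt n\log n$ of its mean.
- **(E)** Any two disjoint sets of at least $C_0\log n$ nodes are joined by an edge.

### A.1 PROOFS OF LEMMAS 3.1 AND 3.2 AND THEOREMS 4.1 AND 4.2

*Proof of Lemma 3.1.* Let $\chi=d_{xy}/\max(d_x,d_y)$. Since $W$ dominates total variation, $W(m_x,m_y)\ge1-\chi/2-O(1/n)$.

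Let $u_x,u_y$ be uniform on the two neighborhoods. Their total variation distance is $1-\chi$, and $W(m_x,m_y)\le\frac12+\frac12W(u_x,u_y)$. The Kantorovich dual for $W(u_x,u_y)$ has an integer-valued 1-Lipschitz optimizer $f$ (Bhattacharya & Mukherjee, 2015, Lemma 2.2). By (R) the diameter is at most two, so we may assume $f\in\{-1,0,1\}$. Then
$$W(u_x,u_y)=(u_x-u_y)\{f=1\}+(u_y-u_x)\{f=-1\}.$$
Each term is at most $1-\chi$. No edge joins the two level sets, so by (E) one term is $O(\log n/n)$. ∎

*Proof of Lemma 3.2.* Let $\bar A$ be the vector equal to $p$ on $B_0$ and $q$ elsewhere. Up to $O(1)$,
$$d_x=\rho n+\sqrt nD(x),\qquad d_{xw}=A_x\cdot\bar A+\sqrt n\langle w,A_x\rangle,$$
$$d_{xz}=qd_x+(p-q)\big(qrn+\sqrt n\langle x,\mathbf 1_{B_b}\rangle\big)+\sqrt n\langle z,A_x\rangle .$$
By (R), all bracketed statistics are $O(\log n)$, $A_x\cdot\bar A=K\rho n+O(\sqrt n\log n)$, and $d_x>d_z$. Expand the ratio in Lemma 3.1 to first order. This gives the second formula directly. For the first, use
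$$\langle w,A_x\rangle-K\max(D(x),D(w))=H(x,w)-(K-\beta)D(x).\qquad∎$$

*Proof of Theorem 4.1.* Once the order of the $\rho_a$ is fixed, the $K_{ab}$ are rational functions of $P$. These functions are linearly independent. Indeed, evaluating a linear relation at positive diagonal matrices forces the coefficients of the $K_{aa}$ to vanish. Making one off-diagonal pair positive then forces its coefficient to vanish. A nongeneric matrix satisfies one of finitely many nontrivial linear relations, so such matrices form a null set.

For small $c$, (R) ensures that every node has unsampled neighbors in every community during the first $cn$ steps. By Lemma 3.1, the type following $e$ is then the unique type $f$ that shares a community with $e$ and maximizes $|K_f-K_e|$. The previous type is always a candidate. So the limiting gradient increases strictly unless the sampler returns to that type.

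After boundedly many steps, the types therefore alternate between some $ab$ and $ab'$ with $b\ne b'$. Consecutive edges share a node of $B_a$, so the new nodes alternate between $B_b$ and $B_{b'}$. ∎

*Proof of Theorem 4.2.* Stop the sampler early if it collects $(1-r_0)n$ nodes of $B_0$. Until then, every node of $B_0$ has an unsampled neighbor in $B_0$, because $r_0p>1-r_0$.

All values in (1) lie in $(q,K_{00}]$. Also $K_{00}-K_{0b}>K_{0b}-q$, because $r_0p>2qr_b$. Hence type $0b$ is always followed by type $00$, and no two consecutive sampled nodes lie in minorities.

It follows that a linear-size subset of $B'=B_{j+1}\cup\dots\cup B_m$ is never sampled. By (E), only $O(\log n)$ nodes of $B_0$ have no neighbor in this subset. Call them exceptional. Since $K_{0b}$ increases with $r_b$, whenever the newest node is a nonexceptional node of $B_0$, the next step goes to $B'$.

Thus at most $\tilde n/2+O(\log n)$ nodes of $B_0$ are sampled, and the early stop does not occur. Every sampled node of $B_1\cup\dots\cup B_j$ directly follows an exceptional node. ∎

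### A.2 A CONDITIONING LEMMA

The next lemma says that conditioning all other rows to avoid rare events barely affects a few given rows. The conditioning event may itself be very unlikely.

**Lemma A.1.** *Consider a finite random graph with independent edges. For each node $v$, let $\varphi_v$ be a function of the edges at $v$ that changes by at most one when an edge is flipped. Let $k\ge1$ be an integer and $\theta\le1/20$. Suppose that $\mathbb P(\varphi_v\ge-k)\le1/2$ for all $v$, and*
$$\sum_v\mathbb P(i\le\varphi_v<i+1)\le\theta\quad\text{for all integers }i\ge-k.$$
*Put $\Omega_U=\{\varphi_v<0\text{ for all }v\notin U\}$. If $|U|\le k$ and the event $\mathcal E$ depends only on edges meeting $U$, then*
$$e^{-4\theta|U|}\,\mathbb P(\mathcal E)\mathbb P(\Omega_U)\le\mathbb P(\mathcal E\cap\Omega_U)\le e^{4\theta|U|}\,\mathbb P(\mathcal E)\mathbb P(\Omega_U).$$

*Proof.* Let $F_U(i)=\mathbb P(\varphi_v<i\text{ for all }v\notin U)$. Independently resampling the edges at one node $v\notin U$ changes every other $\varphi_u$ by at most one. For $i\ge-k$, this gives
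$$F_U(i+1)-F_U(i)\le\sum_{v\notin U}\mathbb P(i\le\varphi_v<i+1)\,F_{U\cup\{v\}}(i+2),$$
$$F_U(i+3)\ge\mathbb P(\varphi_v<i+3)\,F_{U\cup\{v\}}(i+2)\ge\tfrac12F_{U\cup\{v\}}(i+2).$$
Hence $F_U(i+1)-F_U(i)\le2\theta F_U(i+3)$.

We claim that $F_U(i+1)\le e^{4\theta}F_U(i)$ for all $i\ge-k$. This holds for large $i$, where $F_U=1$. By downward induction,
$$F_U(i)\ge(1-2\theta e^{8\theta})F_U(i+1)\ge e^{-4\theta}F_U(i+1).$$
Finally, resampling all edges meeting $U$ shows that $\mathbb P(\mathcal E\cap\Omega_U)$ lies between $\mathbb P(\mathcal E)F_U(-|U|)$ and $\mathbb P(\mathcal E)F_U(|U|)$. ∎

### A.3 THE GAUSSIAN WALK

From now on the minorities are equal. Put
$$L=\sqrt{2\log n},\qquad \ell=(\log n)^{1/3},\qquad t_{\max}=\lceil e^{2\lambda_*\ell}\rceil,\qquad N=t_{\max}^2=n^{o(1)}.$$

We define an idealized sampler. Each of its majority nodes $x$ carries marks $D(x)$ and $g(x)\in\mathbb R^m$. Let $\bar D(x)$ be $D(x)$ clipped to $[-(\log n)^{1/4},(\log n)^{1/4}]$, and set
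$$u(x)=s\sqrt{L^2-4\log L-\bar D(x)^2/\nu},\qquad u'=\sigma\sqrt{L^2-2\log L}.$$
*Opening* $x$ creates $m+1$ independent lists of new nodes.

- The list $\Lambda_0(x)$ is a Poisson process of triples $(S,D,I)$. Its intensity is $r_0pn$ times $\mathcal N(0,s^2)\otimes\mathcal N(0,\nu)\otimes\mathcal N(0,\Sigma)$. Each triple has $H=S-\psi(D-\bar D(x))$, height $X=(L/s)(H-u(x))$, and $g$ given by (2).
- For $b\ge1$, the list $\Lambda_b(x)$ is a Poisson process of values $H$. Its intensity is $rqn$ times $\mathcal N(0,\sigma^2)$, and the height is $X=(L/\sigma)(H-u')$.

We keep only the points with $X\ge-\log N$, and condition each list to have at least $t_{\max}+3$ points.

The *Gaussian walk* begins by opening two nodes whose marks are independent, with the Gaussian limit law of $(D,g)$. The *offer* of $x$ is the largest value of $g_b(x)+H$ over unused members of $\Lambda_b(x)$, $b\ge1$. In each round, the node with the larger offer supplies that member and becomes or remains the hub. The highest unused member of the hub's list $\Lambda_0$ is then opened as the next challenger.

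**Tail estimates.** Under the Gaussian law, the density of $(H,D-\bar D(x))$ at $(h,y)$ is proportional to
$$\exp\Big(-\frac{h^2}{2s^2}-\frac{\bar D(x)^2}{2\nu}\Big)\exp\Big(-\frac{2h\psi(y)+\psi(y)^2}{2s^2}-\frac{2\bar D(x)y+y^2}{2\nu}\Big).$$
For $h\ge sL/2$, the second factor is at most $e^{-ch|y|}$, and it is at least $e^{-Ch|y|}$ when $|y|\le1$. So, given $H=h$, the variable $L|D-\bar D(x)|$ has uniformly exponential tails. Moreover,
$$\mathbb P(H>h)\asymp h^{-2}\exp\big(-h^2/2s^2-\bar D(x)^2/2\nu\big).$$
Together with the usual Gaussian tail estimate, this gives for both kinds of list
$$n\mathbb P(X>y)\asymp e^{-y}\quad(|y|\le\log N),\qquad n\mathbb P(X>y)\le Ce^{-y/2}\quad(y\ge0).\tag{3}$$
Lists therefore have mean size of order $N$, and the conditioning on their size changes their law by at most $e^{-cN}$.

Let $X_{(j)}$ be the $j$th largest height in a list. For large $y$ and $j\le t_{\max}+2$, Poisson tail bounds and (3) give
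$$\mathbb P(X_{(j)}>y-\log j)\le(Ce^{-y/2})^j,\qquad \mathbb P(X_{(j)}<-y-\log j)\le Ce^{-cje^y}.$$
So the *list error* $\max_{j\le t_{\max}+2}|X_{(j)}+\log j|$ has uniformly exponential tails.

For a challenger $w$ of $x$, let $\operatorname{err}(w)$ be the sum of $1$, $L|D(w)-\bar D(x)|$ and the errors of the lists of $w$. For the starting nodes, omit the middle term. We expose only the heights of list members until they become challengers. Given the past, a new challenger then satisfies
$$I(w)\sim\mathcal N(0,\Sigma),\qquad \operatorname{err}(w)\text{ is independent of }I(w),\qquad \mathbb P(\operatorname{err}(w)>y)\le Ce^{-cy}.\tag{4}$$

**The rule for changing hubs.** Put $c_3=c_2s$, and define
$$\mu(x)=c_1\bar D(x)+c_2u(x),\qquad \alpha(x)=\max_bg_b(x)-\mu(x),\qquad J(w)=\max_bI_b(w).$$
We call $\alpha(x)$ the *strength* of $x$. After $x$ has supplied $j\le t_{\max}$ nodes, its offer is
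$$\max_bg_b(x)+u'-\frac\sigma L\log(j+1)+O(\operatorname{err}(x)/L).$$
For the lower bound, use the list with the largest $g_b$. For the upper bound, note that some list holds at least $(j+1)/m$ of the best $j+1$ members.

By (2), the $j$th challenger $w$ of $x$ has
$$g_b(w)=\mu(x)-\frac{c_3}L\log j+I_b(w)+O(\epsilon),\qquad \epsilon=\frac{\operatorname{err}(x)+\operatorname{err}(w)}{L}.$$
Also $\mu(w)=\mu(x)+O(\epsilon)$. Therefore
$$w\text{ wins}\iff J(w)>\alpha(x)-\frac{\sigma-c_3}{L}\log j+O(\epsilon),\tag{5}$$
$$\alpha(w)=J(w)-\frac{c_3}{L}\log j+O(\epsilon).\tag{6}$$
Finally, $g_b(w)-g_{b'}(w)=I_b(w)-I_{b'}(w)$. Hence the first $j$ nodes supplied by $w$ all have label $\arg\max_bI_b(w)$, unless
$$\text{the two largest coordinates of }I(w)\text{ differ by at most }C(\log j+\operatorname{err}(w))/L.\tag{7}$$

### A.4 COUPLING WITH THE GRAPH

**Proposition A.2.** *ORG-sub and the Gaussian walk can be coupled so that whp their labels agree through round $t_{\max}$, or until a node with $\bar D\ne D$ is opened, if that happens first.*

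We use the following consequence of the theorem of Zaitsev (1987) and Strassen's coupling theorem. In fixed dimension, a sum of independent centered vectors of norm at most $a$ can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $y$ with probability at most $Ce^{-cy/a}$.

Set $\eta=n^{-1/5}$. Since $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|\le\|\Sigma_1-\Sigma_2\|^{1/2}$ for covariance matrices, we obtain:

- **(G)** Take boundedly many statistics $\langle v,f\rangle$ with bounded deterministic coefficients, whose covariance is within $n^{-1/2+o(1)}$ of a fixed matrix. They can be coupled within $\eta$ to the corresponding Gaussian vector, except with probability $n^{-10}$. This remains true if $n^{o(1)}$ entries of row $v$ are frozen arbitrarily.

*Proof of Proposition A.2.*

**Step 1: the exploration.** By symmetry we may fix $x_0,y_0\in B_0$ and condition on their adjacency. The random start also weights the graph by $1/d_{x_0}$, which changes its law by $o(1)$ in total variation. Reveal both rows and assign Gaussian marks using (G).

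To open a node $x$ in the graph, *test* each unrevealed neighbor $v$. Compute its height from $H(x,v)$, using the mark $\bar D(x)$ in place of $D(x)$. The node passes if this height is at least $-\log N$. Reveal the entire row of every node that passes, and assign marks as in Step 3. The marks alone decide which node is opened next.

If the revealed rows violate (R) or a coupling step fails, we declare failure and continue the Gaussian walk independently. Otherwise only $n^{o(1)}$ rows are revealed.

Marks are functions of revealed rows and independent randomness. Given the history, the remaining edges therefore have their product law, conditioned on the event that every unrevealed node failed every earlier test.

**Step 2: one row.** Let $s_v=s$ for $v\in B_0$ and $s_v=\sigma$ otherwise. Every test threshold for $H$ is $(1-o(1))s_vL$, and $H\le S$. Write
$$S(x,v)=S_0(v)\pm Z(x,v)+O(n^{-1/2}),\qquad Z(x,v)=n^{-1/2}\sum_u\xi_{xu}\xi_{vu},$$
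where $S_0(v)$ is obtained by replacing $A_x$ with $\bar A$. By (R), the statistics $S_0(v)$, $Z(x,v)$ and $Z(y,v)$ are asymptotically uncorrelated for given rows $x\ne y$. The variances of the last two are bounded below.

Under the unconditioned law of the unrevealed part of row $v$, (G) now gives four estimates.

- (a) The value $H(x,v)$ lies in a given interval of length $O(\eta)$, located above the threshold minus one, with probability at most $n^{-6/5+o(1)}$. Indeed, the Gaussian $S$ is independent of $D$ and has density at most $n^{-1+o(1)}$ at these heights.
- (b) The node passes with probability $(1+O(n^{-c}))\pi_v$. Here $\pi_v\asymp N/n$ is the Gaussian probability in (3).
- (c) It passes the tests of two given distinct nodes with probability at most $n^{-1-c}$, since the correlation of the two statistics $S$ is bounded away from one.
- (d) For fixed $\varepsilon>0$ and a given row $y\ne x$, it passes the test of $x$ and has $|Z(y,v)|>\varepsilon L$ with probability at most $n^{-1-c(\varepsilon)}$.

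**Step 3: the new lists.** Let $\varphi_v$ be $\sqrt n/2$ times the maximum, over the tests applied to $v$, of $H$ minus the threshold. Set $\varphi_v=-\infty$ if there is no such test. By (a) and (b), Lemma A.1 applies to the graph on the unrevealed nodes with $k=N^2$ and $\theta=n^{-1/5+o(1)}$. It applies both to the old tests and to the old and new tests together.

Let $\Lambda$ be the set of nodes passing the new test. The lemma for the old tests, with $|U|=1$, gives $\mathbb E(|\Lambda|\mid\text{history})\le CN$. So $|\Lambda|\le N^2$ except with conditional probability $O(1/N)$.

For $|U|\le N^2$, let $\mathcal E_U$ be the event that every node of $U$ passes the new test and fails the old ones. Apply the lemma for all tests twice. First, the event that all of $U$ fails every test has probability $1-n^{-1+o(1)}$, so $\mathbb P(\Omega_U)=(1+O(n^{-c}))\mathbb P(\Omega_\emptyset)$. Second, for any event $\mathcal E$ about the rows of $U$, we obtain
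$$\mathbb P(\mathcal E,\ \Lambda=U\mid\text{history})=(1+O(n^{-c}))\,z\,\mathbb P(\mathcal E\cap\mathcal E_U),\tag{8}$$
where $z$ depends on neither $U$ nor $\mathcal E$.

On the right of (8), the rows are independent once the edges inside $U$ are frozen. By (b) and (c),
$$\mathbb P(\mathcal E_U)=(1+O(n^{-c}))\prod_{v\in U}\pi_v.$$
Hence $\Lambda$ is within total variation $O(1/N)$ of a set formed by independent inclusions. By (R) and Poisson approximation, its community counts are within $O(1/N)$ of the list sizes in Section A.3.

Given $\Lambda=U$ and the edges inside $U$, we may by (8) and (c) treat the rows as independent, each conditioned only on passing the new test. In the coupling (G), the true and Gaussian passing events differ with probability $O(n^{-c})\pi_v$, by (a). The conditioned laws can therefore be coupled within $O(\eta)$, with failure probability $O(n^{-c})$ per node.

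This assigns marks with exactly the law of Section A.3. The total failure probability is $O(t_{\max}/N)+o(1)=o(1)$.

**Step 4: nodes revealed earlier do not compete.** The variance of $S_0(v)$ is below $s_v^2$ by a constant. So for some fixed $\varepsilon>0$, whp $S_0(v)\le(s_v-3\varepsilon)L$ for every $v$.

Call $x$ the *parent* of the nodes revealed by opening it. Consider two revealed nodes, not both starting nodes, neither of which is the parent of the other. Apply (d) to the one revealed later, or to either one if they were revealed together. By Step 3 and a union bound over $n^{o(1)}$ pairs, whp all such pairs have $|Z|\le\varepsilon L$.

If $v$ is unsampled and was revealed before $x$ was opened, then $x,v$ is such a pair. Thus $H(x,v)\le(s_v-\varepsilon)L$, which is below the threshold.

**Step 5: the choices agree.** The walk compares values $H$ within a list $\Lambda_0$, or values $g_b(x)+H$ in minority lists. Given the list sizes, the later generated of any two compared values has conditional density $O(L)$. Whp, all $n^{o(1)}$ such pairs therefore differ by at least $n^{-1/6}\gg\eta$.

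Every list retains at least two unused members, so its best one exceeds the threshold by at least $n^{-1/6}$. It therefore beats all unlisted available neighbors in the same community. By Lemma 3.2 and induction on the rounds, ORG-sub makes the choices of the Gaussian walk. ∎

### A.5 PROOFS OF THEOREMS 4.3 AND 4.4

We work with the Gaussian walk. By (4), whp all errors in the first $t_{\max}$ rounds are $O(\ell)$. While there have been only $O(\ell)$ hubs, every opened node therefore has $|D|=O(\ell^2/L)=O((\log n)^{1/6})$. Clipping is then inactive, and Proposition A.2 transfers our conclusions to the graph.

Let $Q(y)=\mathbb P(J>y)$. The coordinates of $I$ are exchangeable and negatively correlated, so
$$Q(y)\sim\frac{m\tau}{y\sqrt{2\pi}}\,e^{-y^2/2\tau^2}\quad(y\to\infty),\qquad Q(y-h)\le Ce^{Cyh}Q(y)\quad(y\ge1,\ h\ge0).\tag{9}$$
Given $I_b=y>0$, any other coordinate is Gaussian with negative mean and fixed variance. Hence, for $h\le1$ and large $y$,
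$$\mathbb P(\text{the two largest coordinates of }I\text{ differ by at most }h\mid J>y)\le Che^{-cy^2}.\tag{10}$$

*Proof of Theorem 4.3(1).* For fixed $t$, all errors are bounded in probability. The first hub has strength $-(1+o(1))c_2sL\to-\infty$, so $w_1$ wins whp. After that, (5) and (6) show that whp $w_k$ wins exactly when $J(w_k)$ is a record.

By (4), the vectors $I(w_k)$ are i.i.d. The record indicators are therefore independent, with probabilities $1/k$ (Rényi, 1962). By (7), whp each hub after the first supplies the label $\arg\max_bI_b$. By exchangeability, this label is uniform and independent of $J$. Finally, $b_0$ is uniform by symmetry and is determined before any $I(w_k)$ is exposed. ∎

*Proof of Theorem 4.4.* Let $\omega=(\log\log n)^2$, and call a node *clean* if its error is at most $\omega$. A hub's *reign* is the sequence of challengers it meets.

**One reign.** Take a clean hub with strength $\alpha>0$ and *level* $\zeta=\alpha^2/2\tau^2\le\lambda_*\ell$. Below, $o(1)$ is uniform as $n$ and $\zeta$ tend to infinity. Put
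$$y_j=\alpha-\frac{\sigma-c_3}{L}\log j.$$
For $j\le t_{\max}$ we have $\alpha|y_j-\alpha|=O(\ell^{3/2}/L)=O(1)$, so $Q(y_j)\asymp Q(\alpha)$. Also $\alpha\omega/L\to0$.

Condition on the past. By (4), (5) and (9), the $j$th challenger is an unclean winner with probability at most
$$\sum_{i\ge\lfloor\omega\rfloor}Ce^{-ci}Q(y_j-Ci/L)\le e^{-c\omega}Q(\alpha).$$
The event that it is a clean winner lies between the two events
$$\{\operatorname{err}\le\omega,\ J>y_j\pm C\omega/L\},\tag{11}$$
each of which has probability $(1+o(1))Q(y_j)$.

The reign length $j$ thus has hazard rate of order $Q(\alpha)\asymp\zeta^{-1/2}e^{-\zeta}$. Except with probability $e^{-c\omega}=o(1/\ell)$, the reign ends with a clean winner and $j\le e^{\zeta+\omega}$. We condition on this event. Then $|\log j-\zeta|$ is at most $O(\log\zeta)$ plus a variable with uniformly exponential tails.

By (9) and (11), the winner's overshoot $\alpha(J-y_j)/\tau^2$ converges to a standard exponential variable, also with uniformly exponential tails. By (6), its strength is
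$$\alpha'=\alpha-\frac\sigma L\log j+(J-y_j)+O(\omega/L).$$
The constant $c_3$ has cancelled. Since $\alpha\sigma\zeta/(\tau^2L)=(\zeta/\lambda_*\ell)^{3/2}$, the new level satisfies
$$\mathbb E(\zeta'-\zeta)=1-\Big(\frac{\zeta}{\lambda_*\ell}\Big)^{3/2}+o(1),\qquad \mathbb E(\zeta'-\zeta)^2=O(1).\tag{12}$$

**Successive reigns.** Fix $\lambda<\lambda'<\lambda_*$. By the fixed-$t$ argument, we may choose a hub whose index grows so slowly that whp it is clean, has positive strength and appears within $o(\ell)$ rounds. Its level $\zeta_0$ tends to infinity and is $o(\ell)$. Let $\zeta_1,\zeta_2,\dots$ be the subsequent levels, stopped on leaving $[\zeta_0/2,\lambda'\ell]$.

On this interval the drift in (12) is at least some $2c>0$. By the Hájek–Rényi martingale inequality, the martingale part exceeds $\zeta_0/2+ci$ in absolute value at some step $i$ with probability at most
$$\sum_{i\ge1}\frac{C}{(\zeta_0/2+ci)^2}=o(1).$$
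So whp $\zeta_i\ge\zeta_0/2+ci$ throughout, and the level exits at the top within $O(\ell)$ reigns. In particular, the events excluded above have total probability $o(1)$.

Over these reigns the martingale part is $o(\ell)$ in probability. By Gronwall's inequality, $\zeta_{\lfloor y\ell\rfloor}/\ell$ converges uniformly, up to the exit, to the solution of
$$f'(y)=1-(f(y)/\lambda_*)^{3/2},\qquad f(0)=0.$$
Whp every reign $i$ has length $\exp(\zeta_i+o(\ell))$. Round $\lceil e^{\lambda\ell}\rceil$ therefore falls in reign number
$$\ell\int_0^\lambda\frac{dy}{1-(y/\lambda_*)^{3/2}}+o(\ell).\tag{13}$$

**Labels.** By (7), (10) and (11), the probability that any of these winners supplies two different labels is at most
$$o(1)+C(\ell/L)\sum_{i\ge0}e^{-ci}=o(1).$$
By (11), each winner's label is conditionally uniform up to $o(1)$. The martingale law of large numbers shows that a fraction $1-1/m+o(1)$ of the hub changes are label changes. The rounds up to the end of the reign at level $\zeta_0$ contribute $o(\ell)$, provided the initial index grows slowly enough.

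Together with (13), this proves the case $\lambda<\lambda_*$. The other case follows because $R_t$ is nondecreasing in $t$ and the integral diverges as $\lambda\uparrow\lambda_*$. ∎

*Proof of Theorem 4.3(2).* By (13), whp there are $O(\ell)$ hubs up to round $t$, so the coupling applies. By (4), whp all errors in these rounds are $O(\log t)$. Put $h=C\log t/L$. The hypothesis on $t$ says precisely that
$$h=o\big((\log t)^{-1/2}\big).$$
By (5) and (6), after round 1 a challenger wins if its value $J$ exceeds the hub's by more than $h$. It loses if its value falls short by more than $h$.

Fix $\varepsilon\in(0,1)$ and let $J^*=\max_{k\le\varepsilon t}J(w_k)$. By (9), the upper extremes of the i.i.d. values $J(w_k)$, $k\le t$, converge on the scale $(\log t)^{-1/2}$ to a Poisson process with continuous intensity. The values above $J^*-h$ are thus bounded in number in probability, and whp they differ pairwise by more than $h$. By (10), whp none of the corresponding nodes satisfies (7) with $j=t$.

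The node attaining $J^*$ therefore becomes the hub, and from then on the hub attains the running maximum of $J$. So whp $b_k=b_k^*$ for all $\varepsilon t\le k\le t$, where $b^*$ is the record chain built from the vectors $I(w_k)$. Since $\varepsilon$ is arbitrary, it remains to find the shares of $b^*$.

Records cut $\{1,\dots,t\}$ into blocks whose lengths are distributed as the cycle lengths of a uniform permutation (Arratia et al., 2003). The blocks receive independent uniform labels. Build the permutation by the Chinese restaurant process. If $n_b$ of the first $k$ elements have label $b$, the next element has that label with probability $(n_b+1/m)/(k+1)$. This is Pólya's urn with initial weights $1/m$, whose proportions converge to Dirichlet$(1/m,\dots,1/m)$. ∎

*Proof of Corollary 4.3.1.* Convergence follows from Theorem 4.3(1). The record chain avoids $j$ given labels through time $k$ with probability
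$$\Big(1-\frac jm\Big)\prod_{i=1}^k\Big(1-\frac j{mi}\Big).$$
Inclusion–exclusion gives the formula. The tail follows from $\prod_{i\le k}(1-a/i)\sim k^{-a}/\Gamma(1-a)$ for $0<a<1$.

By time $k$ the chain has made $\log k+O_{\mathbb P}(\sqrt{\log k})$ independent uniform draws. If $\log k=m(\log m+y)+o(1)$, this number is $m(\log m+y)+o_{\mathbb P}(m)$. The coupon collector limit theorem gives $\mathbb P(T_m\le k)\to\exp(-e^{-y})$. ∎
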